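\documentclass[11pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\avg}{\pi^{\mathrm{avg}}}

\title{A Short Proof of Metric-Free Individual Fairness in Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bechavod, Jung and Wu showed that an online classifier can compete with the best
individually fair policy, and rarely be unfair itself, when all it hears about the
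similarity measure is one unfairly treated pair per round. We give a direct proof of
their theorem. Under a suitable multiplicative update, every complaint raises the
probability of the constant hypothesis by a fixed factor, while the labels can lower it
only slowly. A probability cannot exceed one, so complaints are rare. Accuracy then
follows from the inequality $\ln(1+u)\ge u-u^2$. The proof uses no reduction and quotes
no regret theorem. It recovers the original $O(T^{3/4})$ bounds with their constants, and
with other step sizes it gives $O(T^{2/3})$. We also give short proofs of the
accompanying oracle-efficient and generalization guarantees.
\end{abstract}

\tableofcontents

\section{Introduction}

When a classifier makes decisions about people, a natural demand is that people who are
alike receive predictions that are alike. \citet{Dwork} formalized this demand as a
Lipschitz condition with respect to a similarity measure. Such a measure is hard to write
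down, and \citet{Gillen} proposed to replace it by an auditor, who watches the learner
and objects to particular decisions.

\citet{BJW}, henceforth BJW, proved that very little is needed from this auditor. The
similarity measure may be arbitrary, and an objection may consist of a single pair of
individuals with no number attached. Their proof bounds both objectives by a Lagrangian
regret, identifies that regret with the classification regret on artificially enlarged
batches, and applies a regret theorem for prediction with experts. The number of
violations is extracted from the regret bound at the end.

In this paper we bound the number of violations first, by following the weight of a
single hypothesis. This step needs no regret bound. The accuracy guarantee then takes one
more displayed inequality.

\subsection{Overview of Model and Results}

In each of $T$ rounds, the learner deploys a mixture of hypotheses from a finite class
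$\cF$ on a batch of $k$ individuals. An auditor with tolerance $\alpha$ reports one
unfairly treated pair, if there is one. Let $V$ be the number of rounds with a report,
and let $R$ be the regret against the best mixture that is $\alpha$-fair on every batch.

\begin{itemize}
\item \textbf{A Direct Proof of the Main Theorem.}
BJW's Theorem~4.3 gives, against any adaptive environment,\footnote{We refer to the
corrected arXiv version of BJW. They treat $k$ as a constant, and the last step of their
regret bound uses $k\le T^{1/4}$. For larger $k$ their proof gives
$R\le 6k\sqrt{T\ln|\cF|}$, as does ours. Their Theorem~4.9 uses $k\le T^{2/9}$ in the
same way.}
\begin{equation}\label{eq:target}
V\le \frac{6}{\alpha}\sqrt{T\ln|\cF|}+\frac{k}{\alpha}T^{3/4},
\qquad
R\le 6\sqrt{\ln|\cF|}\;T^{3/4}.
\end{equation}
We prove these bounds in Theorem~\ref{thm:main}. Like theirs, our learner is a
deterministic multiplicative-weights rule that needs to know neither the similarity
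measure nor $\alpha$. The whole proof is in Sections~\ref{sec:adv} and~\ref{sec:mw}, and
it uses no outside result. A change of step sizes improves both exponents to $2/3$.

\item \textbf{Oracle Efficiency and Generalization.}
The rest of the paper recovers BJW's other guarantees. We obtain their black-box
reduction, and we prove their oracle-efficient theorem without importing a theorem on
contextual learning. Their fairness generalization theorem follows from the ordinary
online-to-batch argument, applied to the size of a violation. The average policy of our
learner is $(\alpha+\lambda,\lambda)$-fair with $\lambda=O(T^{-1/4})$, where BJW have
$O(T^{-1/8})$.
\end{itemize}

\subsection{Related Work}

\textbf{Earlier proofs.}
The closest work is BJW. We keep two of their ideas: to penalize the prediction gap on
the reported pair with a fixed weight, and to use a perfectly fair policy to control
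violations. In particular, the quantity $u_t$ in Section~\ref{sec:adv} is a multiple of
their one-round Lagrangian regret. What we add is that multiplying weights by $1+u_t$
turns the weight of the constant hypothesis into a counter of violations. The count can
then be used in the accuracy bound, which is the source of the better rates.

The later analyses that we know treat richer models, and also proceed by reduction.
\citet{BR} handle panels of auditors and one-sided feedback by reducing the Lagrangian
problem to combinatorial semi-bandits. \citet{Monotone} combines a perturbed-leader
algorithm with online gradient descent, which sets the multiplier. That algorithm is
oracle-efficient, with regret $O(T^{1/2+2b})$ and $O(T^{3/4-b})$ violations for
$0\le b\le 1/4$, so the exponent $2/3$ already appears there. Methods for long-term
constraints \citep{Mahdavi,SV} observe the amount by which a constraint is violated,
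which our auditor does not reveal.

\textbf{Borrowed techniques.}
Our update is the Prod algorithm of \citet{CMS}, in the excess-loss form of \citet{GSE}.
The accuracy half of Lemma~\ref{lem:core} is their calculation. Counting mistakes by the
growth of a bounded weight goes back to \citet{Littlestone}. Section~\ref{sec:ftpl}
adapts the overlapping-cubes argument of \citet{KV} to perturbations on a separator set
\citep{SKS}; see \citet{Dudik} and \citet{NRW} for closely related stability arguments.
Deploying an average of sampled leaders is BJW's idea. Section~\ref{sec:gen} uses the
online-to-batch conversion of \citet{CCG}, together with a convex relaxation of the
fairness loss that \citet{RY} used in the offline setting.

\section{Model and Preliminaries}

Let $\cF$ be a finite class of hypotheses $f:\cX\to\{0,1\}$. As in BJW, it contains a
constant hypothesis $f_0$. We assume $|\cF|\ge2$ and write $L=\ln|\cF|$. A \emph{policy}
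$\pi\in\Delta\cF$ gives probability $\pi_f$ to $f$ and predicts
$\pi(x)=\sum_f\pi_f f(x)$. We identify a hypothesis with the point mass on it.

Fix a symmetric function $d:\cX\times\cX\to[0,\infty)$, unknown to the learner, and a
tolerance $\alpha\in(0,1]$. A policy is \emph{$\alpha$-fair} on $(x,x')$ if
$|\pi(x)-\pi(x')|\le d(x,x')+\alpha$. Each round $t=1,\dots,T$ proceeds as follows.
\begin{enumerate}
\item The learner deploys a policy $\pi^t$.
\item The environment, knowing $\pi^t$ and the past, reveals a batch
$(x^t_i,y^t_i)_{i=1}^k$ of examples in $\cX\times\{0,1\}$. The loss of a policy is
$\Err_t(\pi)=\sum_i|\pi(x^t_i)-y^t_i|=\sum_f\pi_f\Err_t(f)$.
\item If $\pi^t$ is not $\alpha$-fair on every pair in the batch, the auditor reports any
one pair $(a_t,b_t)$ from the batch with
\[
\pi^t(a_t)-\pi^t(b_t)>d(a_t,b_t)+\alpha .
\]
We then call the round \emph{flagged} and put $v_t=1$. Otherwise $v_t=0$.
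\end{enumerate}

\begin{definition}[Violations and Regret]
Let $Q_\alpha$ be the set of policies that are $\alpha$-fair on every pair within each of
the $T$ batches. Define
\[
V=\sum_{t=1}^T v_t,
\qquad
R=\max_{\pi\in Q_\alpha}\sum_{t=1}^T\bigl(\Err_t(\pi^t)-\Err_t(\pi)\bigr).
\]
\end{definition}

\section{Advantage over the Deployed Policy}\label{sec:adv}

A policy can improve on $\pi^t$ by making fewer errors, or by having a smaller gap on the
reported pair. We weigh the two with step sizes $\eta,\gamma>0$.

\begin{definition}[Advantage]
Let $g_t(\pi)=\pi(a_t)-\pi(b_t)$ in a flagged round, and $g_t=0$ otherwise. The advantage
of $\pi$ in round $t$ is
\[
u_t(\pi)=\eta\bigl(\Err_t(\pi^t)-\Err_t(\pi)\bigr)+\gamma\bigl(g_t(\pi^t)-g_t(\pi)\bigr).
\]
\end{definition}

The learner can compute $u_t$ at the end of round $t$. Note that
$u_t(\pi)=\sum_f\pi_fu_t(f)$ and $u_t(\pi^t)=0$, and that the values of $u_t$ lie in an
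interval of length $w_t=\eta k+2\gamma v_t$.

\begin{observation}\label{obs}
In every round,
\begin{align}
u_t(f_0)&\ge \alpha\gamma v_t-\eta k, \label{eq:const}\\
u_t(\pi)&\ge \eta\bigl(\Err_t(\pi^t)-\Err_t(\pi)\bigr)
\qquad\text{for all }\pi\in Q_\alpha. \label{eq:fair}
\end{align}
\end{observation}

\begin{proof}
Losses lie in $[0,k]$. In a flagged round $g_t(\pi^t)>d(a_t,b_t)+\alpha\ge\alpha$,
whereas $g_t(f_0)=0$ and $g_t(\pi)\le d(a_t,b_t)+\alpha$.
\end{proof}

\section{Bounding Violations and Regret Simultaneously}

Section~\ref{sec:mw} proves the main theorem. Sections~\ref{sec:box} and~\ref{sec:ftpl},
which it does not need, treat black-box and oracle-efficient learners.

\subsection{Multiplicative Weights}\label{sec:mw}

The learner starts from the uniform policy and updates by
\begin{equation}\label{eq:update}
\pi^{t+1}_f=\pi^t_f\,\bigl(1+u_t(f)\bigr).
\end{equation}

\begin{lemma}\label{lem:core}
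If $\eta k\le\gamma\le 1/6$, then every $\pi^t$ is a policy, and on every run
\begin{align}
(1+\alpha\gamma)^V(1-\eta k)^T&\le|\cF|, \label{eq:count}\\
\eta R&\le L+\eta^2k^2(T-V)+9\gamma^2V. \label{eq:regret}
\end{align}
\end{lemma}

\begin{proof}
We have $|u_t(f)|\le w_t\le3\gamma\le1/2$ and $\sum_f\pi^t_fu_t(f)=0$, so the weights
stay positive and sum to one. Each weight starts at $1/|\cF|$ and ends at most at $1$.
Hence
\begin{equation}\label{eq:product}
\prod_{t=1}^T\bigl(1+u_t(f)\bigr)\le|\cF|\qquad\text{for every }f\in\cF .
\end{equation}

\emph{Fairness.} Take $f=f_0$. By \eqref{eq:const}, the $t$-th factor is at least
$(1+\alpha\gamma)^{v_t}(1-\eta k)$. This gives \eqref{eq:count}.

\emph{Accuracy.} Take logarithms in \eqref{eq:product}. Since $\ln(1+u)\ge u-u^2$ for
$u\ge-1/2$,\footnote{The difference of the two sides vanishes at $0$ and has derivative
$u(1+2u)/(1+u)$.}
\[
\sum_t u_t(f)\le L+\sum_t w_t^2\le L+\eta^2k^2(T-V)+9\gamma^2V .
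\]
Average over $f\sim\pi$ for $\pi\in Q_\alpha$ and apply \eqref{eq:fair}. This gives
\eqref{eq:regret}.
\end{proof}

It remains to choose the step sizes. Using $\ln(1+s)\ge s/(1+s)$ for both factors in
\eqref{eq:count}, we get
\begin{equation}\label{eq:countlog}
\alpha\gamma V\le(1+\gamma)\Bigl(L+\frac{\eta kT}{1-\gamma}\Bigr)
\le\tfrac76L+(1+3\gamma)\,\eta kT .
\end{equation}

\begin{theorem}[Main Theorem]\label{thm:main}
For every $C\ge k$ there is a deterministic learner that guarantees, against every
environment and auditor,
\[
V\le\frac1\alpha\Bigl(\frac92\sqrt{LT}+\frac{kT}{C}\Bigr),
\qquad
R\le6C\sqrt{LT}.
\]
In particular, $C=\max(k,T^{1/4})$ gives BJW's guarantee \eqref{eq:target}.
\end{theorem}

\begin{proof}
If $T<4L$, always deploy $f_0$. Then $V=0$ and $R\le kT\le2C\sqrt{LT}$. Otherwise, run
\eqref{eq:update} with $\gamma=\frac13\sqrt{L/T}\le\frac16$ and $\eta=\gamma/C$. By
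\eqref{eq:countlog} and \eqref{eq:regret},
\[
\alpha V\le\frac{7L}{6\gamma}+\frac{kT}{C}+3\gamma T=\frac92\sqrt{LT}+\frac{kT}{C},
\qquad
R\le\frac{L+9\gamma^2T}{\eta}=6C\sqrt{LT}.\qedhere
\]
\end{proof}

This proof used only $V\le T$ in \eqref{eq:regret}. Substituting the bound on $V$ instead
gives faster rates.

\begin{corollary}\label{cor:fast}
Let $\epsilon\in(0,1]$ and $T\ge6L/(\alpha\epsilon^2)$. With $\gamma=\alpha\epsilon/6$
and $\eta=L/(\epsilon kT)$, the update \eqref{eq:update} guarantees
\[
V\le\frac{16L}{\alpha^2\epsilon^2},\qquad R\le6\epsilon kT .
\]
For fixed $\cF$, $k$ and $\alpha$, the choice $\epsilon=T^{-1/3}$ makes both
$O(T^{2/3})$.
\end{corollary}

\begin{proof}
The condition on $T$ gives $\eta k\le\gamma$ and $\eta^2k^2T\le L$. By
\eqref{eq:countlog}, $\alpha\gamma V\le\frac76L+\frac32L/\epsilon\le\frac83L/\epsilon$,
which is the first bound. Thus $9\gamma^2V\le4L$, and \eqref{eq:regret} gives
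$\eta R\le6L$.
\end{proof}

\begin{remark}
BJW also consider the smaller benchmark $Q_{\alpha-\sigma}$, for $0<\sigma\le\alpha$. For
its members, the right side of \eqref{eq:fair} gains the term $\gamma\sigma v_t$. With
$\gamma=\sigma/9$, these terms cancel $9\gamma^2V$ in \eqref{eq:regret}. For
$T\ge81L/\sigma^2$, the choice $\eta k=\sqrt{L/T}$ then gives regret at most
$2k\sqrt{LT}$ against $Q_{\alpha-\sigma}$, and $V=O(\sqrt{LT}/(\alpha\sigma))$.
\end{remark}

\subsection{Black-Box Learners}\label{sec:box}

For any sequence of deployed policies, let $W=\max_f\sum_tu_t(f)$. Summing
Observation~\ref{obs} over the rounds gives
\begin{equation}\label{eq:box}
\alpha\gamma V\le W+\eta kT,\qquad \eta R\le W .
\end{equation}
This is BJW's reduction. Indeed, take $\eta=1$ and let $\gamma=C$ be an integer. Adding
$C$ copies of each of $(a_t,0)$ and $(b_t,1)$ to the batch adds $C(1+g_t(\pi))$ to the
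loss of $\pi$; in an unflagged round, take $a_t=b_t=x^t_1$. So $W$ is the ordinary
classification regret on the enlarged batches. Any learner run on these batches therefore
has $R\le W$ and $V\le(W+kT)/(\alpha C)$.

\subsection{Follow-the-Perturbed-Leader}\label{sec:ftpl}

In this subsection only, we adopt the three assumptions of BJW's Theorem~4.9.
\begin{itemize}
\item The learner has a \emph{separator set} $s_1,\dots,s_n\in\cX$. This means that the
vectors $\bar f=(f(s_1),\dots,f(s_n))$, $f\in\cF$, are distinct.
\item It has an oracle that maximizes over $\cF$ any given weighted sum of values $f(x)$.
\item The environment chooses batch $t$ without seeing $\pi^t$. The auditor still sees
$\pi^t$.
\end{itemize}
From here on we use the Azuma--Hoeffding inequality \citep{Hoeffding,Azuma}: if
$X_1,\dots,X_m$ is an adapted sequence with values in an interval of length $c$, then
with probability at least $1-\delta$,
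\begin{equation}\label{eq:azuma}
\sum_{j=1}^m\E[X_j\mid\text{past}]\le\sum_{j=1}^mX_j+c\sqrt{m\ln(1/\delta)/2}.
\end{equation}

For $z\in[-1,1]^n$, the \emph{score} of $f$ in round $t$ is
$\langle z,\bar f\rangle+\sum_{r<t}u_r(f)$, and a \emph{leader} is a hypothesis of
maximum score. One oracle call finds a leader. It is unique for almost every $z$, because
the vectors $\bar f$ are distinct. Let $p^t$ be the distribution of the leader when $z$
is uniform. The learner deploys the average $\pi^t$ of $T$ independent samples from
$p^t$.

\begin{theorem}\label{thm:ftpl}
Let $C\ge k$, $\gamma=(L/n)^{1/4}T^{-1/2}$ and $\eta=\gamma/C$. With probability at least
$1-\delta$,
\[
V\le\frac1\alpha\Bigl(B+\frac{kT}{C}\Bigr),\qquad R\le CB,
\qquad\text{where }B=11\,n^{3/4}L^{1/4}\sqrt T+3\sqrt{T\ln(2kT/\delta)} .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:box}, it suffices to show $W\le\gamma B$. Put $w=3\gamma$, so that
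$w_t\le w$. Fix a run, and let $\Phi_t$ be the mean over $z$ of the maximum score in
round $t$. Since $z$ has mean zero, $W\le\Phi_{T+1}$. Evaluating the round-$t$ score at
the round-$(t+1)$ leader shows that $\Phi_{t+1}-\Phi_t\le u_t(p^{t+1})$. For all
$\theta>0$ we have
$e^{\theta\Phi_1}\le\sum_f\E\, e^{\theta\langle z,\bar f\rangle}\le e^{L+n\theta^2/2}$,
so $\Phi_1\le\sqrt{2nL}$. Therefore
\[
W\le\sqrt{2nL}+\sum_tu_t(p^{t+1}).
\]

\emph{Stability.} We claim that $p^t$ and $p^{t+1}$ are within $nw$ in total variation.
We may assume $w<1$. Let $A_f$ be the set of $z\in[-1+w,1-w]^n$ at which $f$ is the
unique leader in round $t$. Adding $w(2\bar f-\mathbf 1)$ to such a $z$ keeps it in
$[-1,1]^n$, and increases the lead of $f$ over each $f'\ne f$ by
$w\|\bar f-\bar f'\|_1\ge w$. Adding $u_t$ to the scores reduces that lead by at most
$w$. So $f$ is the unique leader in round $t+1$ on a translate of $A_f$, and
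\[
\sum_f\min(p^t_f,p^{t+1}_f)\ge\sum_f2^{-n}\operatorname{vol}(A_f)=(1-w)^n\ge1-nw .
\]
This proves the claim, and hence $u_t(p^{t+1})\le u_t(p^t)+nw^2$.

\emph{Sampling.} Given the past, the samples forming $\pi^t$ are independent of batch
$t$. Let $\xi=\sqrt{\ln(2kT/\delta)/(2T)}$. By \eqref{eq:azuma} and a union bound, with
probability at least $1-\delta$ we have $|\pi^t(x^t_i)-p^t(x^t_i)|\le\xi$ for all $t$ and
$i$. Then $u_t(p^t)\le w\xi$, whichever pair is reported.

Altogether, $W\le\sqrt{2nL}+9n\gamma^2T+3\gamma\xi T\le\gamma B$.
\end{proof}

For comparison, BJW make the same number of oracle calls and obtain
\begin{align*}
\alpha V&=O\bigl(n^{3/4}L^{1/2}T^{5/9}+\sqrt{T\ln(kT/\delta)}+kT^{7/9}\bigr),\\
R&=O\bigl(n^{3/4}L^{1/2}T^{7/9}+T^{13/18}\sqrt{\ln(kT/\delta)}\bigr).
\end{align*}
Theorem~\ref{thm:ftpl} with their choice $C=T^{2/9}$ implies these bounds term by term.
With $C=T^{1/4}$, it makes both $V$ and $R$ of order $T^{3/4}$, up to a logarithmic
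factor.

\section{Generalization}\label{sec:gen}

Now suppose that each batch consists of $k\ge2$ fresh independent draws from a
distribution $\cD$ on $\cX\times\{0,1\}$. We study the average policy
$\avg=\frac1T\sum_t\pi^t$. Write $\err(\pi)=\E_{\cD}|\pi(x)-y|$, and let
$\Pi_\alpha\subseteq Q_\alpha$ be the set of policies that are $\alpha$-fair on all of
$\cX\times\cX$. A policy is \emph{$(\alpha',\beta)$-fair} if it is $\alpha'$-fair with
probability at least $1-\beta$ on two individuals drawn independently from $\cD$.

The next two theorems hold for any learner, with $R$ and $V$ the realized values. If these
are bounded only with high probability, the failure probabilities add. When we apply
\eqref{eq:azuma}, the past of round $t$ includes $\pi^t$.

\subsection{Accuracy Generalization}

\begin{theorem}\label{thm:acc}
With probability at least $1-\delta$,
\[
\err(\avg)\le\min_{\pi\in\Pi_\alpha}\err(\pi)+\frac{R}{kT}+\sqrt{\frac{2\ln(1/\delta)}{T}} .
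\]
\end{theorem}

\begin{proof}
Let $\pi^*$ attain the minimum, and put
$X_t=(\Err_t(\pi^t)-\Err_t(\pi^*))/k\in[-1,1]$. These variables sum to at most $R/k$.
Their conditional means sum to $T(\err(\avg)-\err(\pi^*))$. Apply \eqref{eq:azuma}.
\end{proof}

\subsection{Fairness Generalization}

The indicator of a violation is not convex in the policy, and for this reason BJW develop
a separate interpolation argument. The size of a violation is convex, so the standard
argument applies to it.

\begin{theorem}\label{thm:gen}
With probability at least $1-\delta$, for all $\lambda>0$, the policy $\avg$ is
$(\alpha+\lambda,\beta)$-fair with
\[
\beta=\frac{V+\sqrt{T\ln(1/\delta)/2}}{\lambda T}.
\]
\end{theorem}

\begin{proof}
Let $h(\pi;x,x')=\max\{0,\,|\pi(x)-\pi(x')|-d(x,x')-\alpha\}$, which is convex in $\pi$.
The variable $X_t=h(\pi^t;x^t_1,x^t_2)$ lies in $[0,1]$ and vanishes in unflagged rounds,
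so $\sum_tX_t\le V$. By convexity and \eqref{eq:azuma},
\[
T\,\E_{x,x'}\,h(\avg;x,x')\le\sum_t\E_{x,x'}\,h(\pi^t;x,x')\le V+\sqrt{T\ln(1/\delta)/2}.
\]
Markov's inequality now gives $\Pr_{x,x'}[h(\avg;x,x')>\lambda]\le\beta$.
\end{proof}

Theorem~\ref{thm:acc}, and Theorem~\ref{thm:gen} at $\lambda=q/T$ for $q=1,\dots,T$, are
BJW's two generalization theorems with smaller constants.

\subsection{Bounds for Specific Learners}

\begin{corollary}
Let $T\ge(6L/\alpha)^2$, and run the learner of Corollary~\ref{cor:fast} with
$\epsilon=T^{-1/4}$. With probability at least $1-2\delta$, both of the following hold.
\begin{enumerate}
\item \textbf{Accuracy:}
$\err(\avg)\le\min_{\pi\in\Pi_\alpha}\err(\pi)+6T^{-1/4}+\sqrt{2\ln(1/\delta)/T}$.
\item \textbf{Fairness:} $\avg$ is $(\alpha+\lambda,\lambda)$-fair for
$\lambda=T^{-1/4}\bigl(16L/\alpha^2+\sqrt{\ln(1/\delta)/2}\bigr)^{1/2}$.
\end{enumerate}
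\end{corollary}

\begin{proof}
Substitute $R\le6kT^{3/4}$ and $V\le16L\sqrt T/\alpha^2$ into Theorems~\ref{thm:acc}
and~\ref{thm:gen}.
\end{proof}

For the oracle-efficient learner with $C=T^{1/4}$, the same substitution gives excess
error $\tilde O(T^{-1/4})$ and $\lambda=O(T^{-1/8})$, with all parameters other than $T$
fixed. BJW's corresponding rates are $T^{-2/9}$ and $T^{-1/9}$.

\section{Conclusion and Future Directions}

Both halves of BJW's main theorem follow from \eqref{eq:product}, which says only that no
weight exceeds one. Applied to the constant hypothesis, it bounds the violations.
Averaged in logarithmic form over a fair policy, it bounds the regret. We have not shown
that the trade-off in Corollary~\ref{cor:fast} is optimal. It would also be useful to
know whether an equally direct count is possible under the one-sided feedback of
\citet{BR}, where the learner cannot compute the advantage of every hypothesis.

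\end{document}
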